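\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\simi}{\mathit{sim}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{$\Gamma$-Forest: Sublinear Nearest Neighbor Queries on Multimedia Objects, with a Sharp Threshold for $\Gamma$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{$\Gamma$-Forest}
\institute{}
\maketitle

\begin{abstract}
A multimedia object is often stored as a set of feature vectors. The $\Gamma$-distance between two objects is the $\Gamma$-quantile of the distances between their vectors. The main theorem for \textit{mmLSH} states a $c^2$-approximation for this distance with constant probability, for sufficiently large objects, and gives no bound on the query time. We present \textit{$\Gamma$-Forest}, an index that returns $c$-approximate neighbors with high probability for every $c>1$ and objects of any size, with an arbitrarily small constant relative slack in $\Gamma$. On $S$ objects it attains the optimal hashing time--space trade-off for $S$ \emph{single points}, including query exponent arbitrarily close to $1/(2c^2-1)$, whenever $\Gamma=\omega((\log\log S)^2/\log S)$. Under the Strong Exponential Time Hypothesis this condition is best possible: if $\Gamma=o((\log\log S)^2/\log S)$ and $c$ is close to $1$, then no index with polynomial preprocessing has query time $S^{1-\Omega(1)}$. The slack is necessary under the same hypothesis.
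\end{abstract}

\section{Introduction}
Images, recordings and videos are commonly described by many high-dimensional vectors each. Locality Sensitive Hashing (LSH) \cite{IM} finds an approximate nearest neighbor of one vector in sublinear time, but a user wants the nearest \emph{objects}. Jafari, Nagarkar and Monta\~no \cite{JNM} formalized this task through the $\Gamma$-distance, the smallest radius that captures a $\Gamma$ fraction of the pairs of vectors of two objects. Their Theorem~1 states that their index, \textit{mmLSH}, finds a $c^2$-approximate nearest object with constant probability, provided that $\Gamma$ exceeds a bound that decreases with the sizes of the objects.

\smallskip\noindent\textbf{Motivation: the Cost of an Object Query.}
That theorem concerns accuracy only, and \textit{mmLSH} maintains a score for each of the $S$ objects. It leaves open whether the search can be sublinear in $S$, and which condition on $\Gamma$ the problem itself requires. Its conclusion also needs a correction. The algorithm accepts objects at the quantile $(1-\varepsilon)\Gamma$, and this slack must appear in the guarantee (Section~\ref{sec:prelim}).

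\smallskip\noindent\textbf{Contributions of this Paper:}
\begin{itemize}[leftmargin=*]
\item We obtain any ratio $c>1$, with probability $1-1/S$ and no assumption on the object sizes. If $\Gamma=\omega((\log\log S)^2/\log S)$, then the exponents of index size and query time are those of optimal data-dependent hashing on $S$ points. At an output-sensitive cost, the same index finds the exact nearest objects with no slack (Theorem~\ref{th:main}).
\item We show that the threshold $(\log\log S)^2/\log S$ is sharp for $c<\sqrt{29/28}$, and sharp up to the factor $(\log\log S)^2$ for every $c$. Without slack, nearly linear time is needed for every $c$ and every constant $\Gamma<1$. These results are conditional on SETH (Theorem~\ref{th:lower}).
\end{itemize}

\section{Related Work}
For $S$ single points, Andoni et al.\ \cite{ALRW}, extending \cite{AR}, achieve query time $S^{\rho_q}$ and space $S^{1+\rho_u}$ for all $\rho_q,\rho_u>0$ with
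\begin{equation}\label{eq:trade}
c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}>\sqrt{2c^2-1},
\end{equation}
and they prove this curve optimal in a model of hashing-based indexes. Our trees use their dense clusters and Gaussian filters. We apply these to all positions of a tuple of points at once, with no loss in $c$. The general method for products of metrics \cite{Indyk} loses a factor $O(\log\log S)$.

\smallskip\noindent\textbf{Queries on Sets of Vectors:}
DESSERT \cite{DESSERT} and MUVERA \cite{MUVERA} treat scores built from best matches, not quantiles. High-dimensional range counting \cite{KP} counts the points of one set near a query, so its direct use examines every object. We know of no earlier index for the $\Gamma$-distance that is sublinear in $S$ for every ratio and every constant slack. Our summaries of objects are one-sided relative approximations \cite{HS}. That a margin makes sampling bounds for balls independent of the dimension is known; see \cite{AHMW}.

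\smallskip\noindent\textbf{Lower Bounds:}
We reduce from Rubinstein's hardness of approximate closest pair \cite{Rub}. The bound for $\Gamma=o(1/\log S)$ is in essence the known hardness of approximate maximum inner product \cite{Chen}. The two additional factors of $\log\log S$ come from a new encoding. It uses a function-field analogue of an idea of Goh and Hatami \cite{GH} (see also \cite{AT}), who test point--line incidences over algebraic integers with constant communication.

\section{Key Concepts and Problem Specification}\label{sec:prelim}
An \emph{object} is a finite nonempty multiset of points of $\{-\Delta,\dots,\Delta\}^d$, given as an array. The database has $S\ge16$ objects and $n$ points in total. We write $B(q,R)$ for the closed Euclidean ball and $X(H)$ for the fraction of the points of $X$ that lie in $H$. As in \cite{JNM}, for $\Gamma\in(0,1]$,
\[
\simi(Q,X,R)=\frac1{|Q|}\sum_{q\in Q}X(B(q,R)),\qquad
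d_\Gamma(Q,X)=\min\{R\ge0:\simi(Q,X,R)\ge\Gamma\}.
\]
Let $r^*_1\le r^*_2\le\cdots$ be the $\Gamma$-distances from $Q$ to the database objects. A \emph{$(c,\varepsilon)$-approximate top-$k$ query} asks for distinct objects $Y_1,\dots,Y_k$ with
\[
d_{(1-\varepsilon)\Gamma}(Q,Y_j)\le c\,r^*_j\qquad(1\le j\le k).
\]
For single-point objects this is ordinary $c$-approximate nearest neighbor search.

Theorem~1 of \cite{JNM} is stated with $d_\Gamma$ on the left, and in that form it fails. Place $Q$ at the origin and one object at a large distance $r$. Give every other object a $(1-\varepsilon/2)\Gamma$ fraction of its points at the origin, and put the rest far beyond $c^2r$. These decoys all become candidates at the first radius, while the best object almost never does, so \textit{mmLSH} stops and returns a decoy. The objects can be made large enough to meet the hypothesis of that theorem. We use no result of \cite{JNM}.

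Our upper bounds are for a real RAM that can sample Gaussians. Constants may depend on $c,\varepsilon,\rho_q,\rho_u$, and $O^*$ hides factors polynomial in $d$ and $\log\Delta$. We put $\Lambda=(\ln S)/\Gamma$.

\section{$\Gamma$-Forest}
The index replaces each object by a short tuple of its points. It then searches for a tuple that is close to the query wherever the tuple of the best object is.

\subsection{Key Definitions of $\Gamma$-Forest}
Let $\eta\in(0,1/16]$ be a constant, fixed in the proof of Theorem~\ref{th:main}.

\begin{definition}[Summary]
A tuple $X'$ of points of $X$ is an \emph{$R$-summary} of $X$ if every object $Q$ satisfies
\[
\simi(Q,X',R)\le(1+\eta)\,\simi(Q,X,(1+\eta)^2R)+3\eta\Gamma .
\]
\end{definition}

\begin{definition}[Domination]
A tuple $Y=(y_1,\dots,y_m)$ \emph{$(R,c)$-dominates} $X=(x_1,\dots,x_m)$ on $Q$ if, for all $q\in Q$ and all $i$,
\[
\|q-x_i\|\le R\quad\Longrightarrow\quad\|q-y_i\|\le cR .
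\]
\end{definition}
Domination implies $\simi(Q,Y,cR)\ge\simi(Q,X,R)$.

\subsection{Design of $\Gamma$-Forest}\label{sec:design}
The index consists of independent trees built on summaries, for a geometric sequence of radii. We describe one tree, for radius $1$ and at most $S$ tuples of $m$ points in a ball $B(0,A)$. Its parameters $A,\gamma,b,\sigma,\tau,T$ are set in Lemma~\ref{lem:tree}. Put $\nu=\gamma^2/4$, $\lambda=\sqrt{1-\nu^2}$ and $N_\ell=S/b^\ell$.

A node of \emph{level} $\ell$ holds a nonempty set of at most $N_\ell$ tuples. For each position $i$ it has a \emph{frame} $B(o_i,r_i)$ that contains the $i$-th points of all its tuples. Position $i$ is \emph{active} if $r_i>(c-1)/2$. Write $u_i(z)=(z-o_i)/\|z-o_i\|$. The root has level $0$, and all its frames are $B(0,A)$. A node with $N_\ell\le1$ is a leaf. Any other node is split as follows, with empty children omitted.

\begin{enumerate}[leftmargin=*]
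\item For each active $i$ in turn, move the remaining tuples with $\|x_i-o_i\|\le\lambda r_i$ to a \emph{cluster child} with $i$-th frame $B(o_i,\lambda r_i)$.
\item While there are an active $i$ and a remaining tuple $Y$ such that at least $N_\ell/b^2$ remaining tuples $X$ satisfy $\ip{u_i(x_i)}{u_i(y_i)}\ge\gamma^2/2$, move these tuples to a cluster child with $i$-th frame $B(o_i+\nu r_iu_i(y_i),\lambda r_i)$.
\item Let $W$ be the set that remains. If $|W|\le N_{\ell+1}$, make it a \emph{plain child}. Otherwise, draw $T$ standard Gaussian vectors $g$ for each active $i$. Each gives a \emph{filter child} $\{X\in W:\ip g{u_i(x_i)}\ge\tau\}$, which is kept only if it has at most $N_{\ell+1}$ tuples.
\end{enumerate}
Cluster children have level $\ell$, and the other children have level $\ell+1$. Frames not mentioned are inherited. The new frame in Step~2 is valid: for $u=u_i(y_i)$, a moved point has $\ip{x_i-o_i}{u}\ge\lambda r_i\gamma^2/2\ge\nu r_i$, so $\|x_i-o_i-\nu r_iu\|^2\le(1-\nu^2)r_i^2$.

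\smallskip\noindent\textbf{Query Processing:}
At a leaf, list its tuple. At any other node, list a uniformly random member of $W$, if there is one. Then visit all cluster and plain children, and each filter child $(i,g)$ for which some query point $q\ne o_i$ has $\ip g{u_i(q)}\ge\sigma\tau$.

\subsection{Theoretical Analysis}
This section proves the following guarantee.

\begin{theorem}\label{th:main}
Fix $c>1$, $\varepsilon\in(0,1)$ and $\rho_q,\rho_u>0$ satisfying \eqref{eq:trade}. For every $\Gamma\in(0,1]$ there is an index of expected size $O^*(\Phi S^{1+\rho_u})$, in addition to the database, that is built in expected time $O^*(n+\Phi S^{2+\rho_u})$, where
\[
\Phi=\exp\bigl(O(\Gamma^{-1}\ln^2\Lambda)\bigr).
\]
For each query $Q$ and each $k\le S$, it does the following with probability at least $1-1/S$.
\begin{enumerate}[label=(\alph*)]
\item It answers the $(c,\varepsilon)$-approximate top-$k$ query, reporting objects one at a time in expected time $O^*(\Phi S^{\rho_q})$ each.
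\item It finds the exact $k$ nearest objects under $d_\Gamma$ after at most $t+1$ such reports and $t$ evaluations of $d_\Gamma$, where $t=|\{X:d_{(1-\varepsilon)\Gamma}(Q,X)\le c\,r_k^*\}|$.
\end{enumerate}
In particular, $\Phi=S^{o(1)}$ whenever $\Gamma=\omega((\ln\ln S)^2/\ln S)$.
\end{theorem}

We need three lemmas. The first two produce the summaries. A random sample of the length we can afford is not reliable enough for a union bound over $S$ objects, so we check each sample against a short list of ranges.

\begin{lemma}\label{lem:ranges}
Given a finite multiset $P$ and $R>0$, one can list in polynomial time a family $\mathcal H(P,R)$ of $(2|P|)^{O(1)}$ subsets of $P$ such that, for every $q\in\mathbb R^d$, some member $H$ satisfies $P\cap B(q,R)\subseteq H\subseteq B(q,(1+\eta)R)$.
\end{lemma}
\begin{proof}
Let $R=1$, and include the empty set in the family. Suppose that $B(q,1)$ contains $p\in P$, and translate $p$ to the origin. For $x\in P_0=P\cap B(0,2)$ put $\tilde x=(x,\|x\|^2,1)$, and let $w=(2q,-1,1+\eta-\|q\|^2)$. Then $\|\tilde x\|^2\le21$, $\|w\|^2\le9$ and $\ip w{\tilde x}=1+\eta-\|x-q\|^2$. This value is at least $\eta$ in $B(q,1)$ and at most $-\eta$ outside $B(q,1+\eta)$. By the perceptron bound \cite{Nov}, some signed sum $w'$ of at most $189/\eta^2$ vectors $\tilde x$ gives the same signs on these two parts of $P_0$. Take $H=\{x\in P_0:\ip{w'}{\tilde x}>0\}$. The family is obtained by trying every $p$ and every such sum. \qed
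\end{proof}

\begin{lemma}\label{lem:summary}
For some $m=O(\Gamma^{-1}\ln\Lambda)$, given $X$ and $R>0$, one can compute in expected time $O^*(\Lambda^{O(1)})$ an $m$-tuple $X'$ with these properties.
\begin{enumerate}[label=$\mathcal P\arabic*)$,leftmargin=*]
\item $X'$ is an $R$-summary of $X$ with probability at least $1-S^{-3}$.
\item For any fixed $Q$ and $R_0$ with $\simi(Q,X,R_0)\ge\Gamma$, we have $\simi(Q,X',R_0)\ge(1-2\eta)\Gamma$ with probability at least $0.9$.
\end{enumerate}
\end{lemma}
\begin{proof}
All samples are uniform and with replacement. Draw a sample $X_1$ of $m_1=\lceil C_1\Lambda^3\rceil$ points of $X$, for a large constant $C_1$, and put $R_1=(1+\eta)R$. We claim that with probability at least $1-S^{-3}$,
\begin{equation}\label{eq:first}
X_1(B(q,R_1))\le X(B(q,(1+\eta)R_1))+\eta\Gamma\quad\text{for all }q .
\end{equation}
Suppose that $q$ violates this, and let $X_2$ be an independent sample of the same size. With probability at least $1/2$, $X_2$ overestimates the mass of $B(q,(1+\eta)R_1)$ by at most $\eta\Gamma/2$. In that case some $H\in\mathcal H(X_1\cup X_2,R_1)$ has $X_1(H)-X_2(H)>\eta\Gamma/2$. Swapping corresponding points of the two samples at random preserves both their distribution and this family. By Hoeffding's inequality, \eqref{eq:first} therefore fails with probability at most $2m_1^{O(1)}\exp(-\eta^2\Gamma^2m_1/8)\le S^{-3}$.

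Now draw samples $X'$ of $m$ points of $X_1$ until one satisfies
\[
X'(H)\le(1+\eta)X_1(H)+\eta\Gamma\quad\text{for all }H\in\mathcal H(X_1,R).
\]
By Bernstein's inequality, each of these $\Lambda^{O(1)}$ conditions fails with probability at most $\exp(-\eta^2\Gamma m/3)$. So for a suitable $m$ each draw is accepted with probability at least $1/2$. By Lemma~\ref{lem:ranges}, the accepted sample has $X'(B(q,R))\le(1+\eta)X_1(B(q,R_1))+\eta\Gamma$ for all $q$. Together with \eqref{eq:first}, this gives $\mathcal P1$.

For $\mathcal P2$, apply the Chernoff bound twice to the function $x\mapsto Q(B(x,R_0))\in[0,1]$. Its mean on $X_1$ is at least $(1-\eta)\Gamma$ with probability $0.99$. Given this, its mean on one draw $X'$ is at least $(1-\eta)^2\Gamma$ with probability $0.99$. Conditioning on acceptance at most doubles the last failure probability. \qed
\end{proof}

The third lemma analyzes a tree.

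\begin{lemma}\label{lem:tree}
Fix $c>1$ and $\rho_q,\rho_u>0$ satisfying \eqref{eq:trade}. Given $R>0$, an integer $s$ and $S'\le S$ tuples of $m$ points, there is a structure of expected size $O^*(\Psi S'S^{\rho_u})$, where $\Psi=(ms\ln S)^{O(m)}$, whose expected construction time is at most $S$ times this bound. On a query $Q$ of $s$ points it lists tuples in expected time $O^*(\Psi S^{\rho_q})$. For any fixed $Q$ and stored tuple $X^*$, with probability at least $0.9$ some listed tuple $(R,c)$-dominates $X^*$ on $Q$.
\end{lemma}
\begin{proof}
\emph{Reduction to a bounded ball.} Let $R=1$. For a constant $A$ and standard Gaussian vectors $g_1,\dots,g_J$, apply the random Fourier map \cite{RR}
\[
x\mapsto \frac A{\sqrt J}\bigl(\cos(\ip{g_j}x/A),\ \sin(\ip{g_j}x/A)\bigr)_{j\le J}.
\]
All images have norm $A$. For points at distance $z$, the squared distance of the images is an average of bounded independent terms with mean $2A^2(1-e^{-z^2/(2A^2)})$. This mean increases with $z$ and tends to $z^2$ as $A\to\infty$. For $J=O(\log(Sms))$, with probability $0.99$ all pairs of a query point and a stored point are within any prescribed constant of their means. Since \eqref{eq:trade} is strict, we may rescale, decrease $c$ slightly, and assume that all points lie in $B(0,A)$. We then build the tree of Section~\ref{sec:design}.

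\smallskip\emph{Parameters.} Choose $c_1\in(1,c)$ that still satisfies \eqref{eq:trade}, and let $\alpha=1-1/c_1^2$. The inequality reads $\sqrt{\rho_q}+\alpha\sqrt{\rho_u}>\sqrt{1-\alpha^2}$. Hence there is $\sigma\in[\alpha,1/\alpha]$ such that $\kappa=(1+\sigma^2-2\alpha\sigma)/(1-\alpha^2)$ satisfies
\[
\kappa-\sigma^2=\frac{(1-\alpha\sigma)^2}{1-\alpha^2}<\rho_q,\qquad
\kappa-1=\frac{(\sigma-\alpha)^2}{1-\alpha^2}<\rho_u .
\]
Choose constants $\zeta$ and then $\gamma$ in $(0,1/2)$ so small that
\begin{gather}
2\zeta+(1+\zeta)^2(\kappa-\sigma^2)\le\rho_q,\qquad 2\zeta+(1+\zeta)^2(\kappa-1)\le\rho_u,\label{eq:zeta}\\
\nu^2A^2+2\gamma A(A+1)\le c^2-c_1^2,\qquad (1-2\gamma\sqrt{\kappa+1})(1+\zeta)\ge1+\zeta/2.\label{eq:gamma}
\end{gather}
For a sufficiently large constant $C_0$, set
\[
b=(ms\ln S)^{C_0},\qquad\tau=(1+\zeta)\sqrt{2\ln b},\qquad T=\lceil b^\zeta e^{\kappa\tau^2/2}\rceil .
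\]

\emph{Cost.} A node has at most $m+b^2\le2b^2$ cluster children. Each cluster edge shrinks one active frame by the constant factor $\lambda$, so a path has $O(m)$ cluster edges. It has at most $\lceil\log_bS\rceil$ other edges. By \eqref{eq:zeta}, the expected number of non-cluster children visited from a visited node is at most
\[
\max\{1,\ msTe^{-\sigma^2\tau^2/2}\}\le b^{\rho_q}/2 .
\]
There are at most $2^{j+\ell}$ ways to order $j$ cluster edges and $\ell$ other edges. The expected number of visited nodes is thus at most
\[
\sum_{j\le O(m)}\ \sum_{\ell\le\lceil\log_bS\rceil}2^{j+\ell}(2b^2)^j(b^{\rho_q}/2)^\ell\le b^{O(m)}S^{\rho_q}.
\]
Similarly, a tuple passes either to one cluster child or, in expectation, to at most $\max\{1,mTe^{-\tau^2/2}\}\le b^{\rho_u}/2$ other children. So it lies in $b^{O(m)}S^{\rho_u}$ nodes in expectation. A node with $v$ tuples takes space $b^{O(1)}v$, construction time $b^{O(1)}v^2$ and query time $b^{O(1)}$. The stated costs follow.

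\smallskip\emph{The remainder is spread out.} At a node of level $\ell$, for every active $i$ and every unit vector $u$,
\begin{equation}\label{eq:spread}
|\{Y\in W:\ip{u_i(y_i)}u\ge\gamma\}|\le 2N_\ell/(\gamma b)^2 .
\end{equation}
Indeed, let $Z$ be this set and suppose it is nonempty. Then $\|\sum_{Y\in Z}u_i(y_i)\|^2\ge\gamma^2|Z|^2$, so some $Y\in Z$ has $\sum_{X\in Z}\ip{u_i(x_i)}{u_i(y_i)}\ge\gamma^2|Z|$. At least $\gamma^2|Z|/2$ of these terms are at least $\gamma^2/2$. Since Step~2 has ended, $\gamma^2|Z|/2<N_\ell/b^2$.

\smallskip\emph{Correctness.} We follow $X^*$ through visited nodes, starting at the root. At a leaf, $X^*$ is listed and dominates itself. If $X^*$ passes to a cluster or plain child, we follow it there. Otherwise $X^*\in W$ and $|W|>N_\ell/b$. Call $(q,i)$ \emph{close} if $\|q-x_i^*\|\le1$. Call a close pair \emph{separable} if $i$ is active and
\[
\|q-o_i\|^2+\|x_i^*-o_i\|^2>c_1^2 .
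\]

Suppose first that no pair is separable, and let $(q,i)$ be close. If $i$ is inactive, every $Y\in W$ has $\|q-y_i\|\le1+2r_i\le c$. If $i$ is active, then $\|q-o_i\|\le A+1$, and Step~1 gives $r_i^2\le\|x_i^*-o_i\|^2+\nu^2A^2$. Apply \eqref{eq:spread} with $u=-u_i(q)$; this is not needed if $q=o_i$. By \eqref{eq:gamma}, all but $2N_\ell/(\gamma b)^2$ tuples $Y\in W$ satisfy
\[
\|q-y_i\|^2\le\|q-o_i\|^2+r_i^2+2\gamma A(A+1)\le c^2 .
\]
So the member of $W$ listed at this node dominates $X^*$, except with probability $2ms/(\gamma^2b)\le0.01$, and we stop.

Suppose next that $(q,i)$ is separable. With $a=\|q-o_i\|$ and $a'=\|x_i^*-o_i\|$ we have $2\ip{q-o_i}{x_i^*-o_i}\ge a^2+a'^2-1>0$. Hence $q\ne o_i$ and
\[
\ip{u_i(q)}{u_i(x_i^*)}\ge\frac{a^2+a'^2-1}{a^2+a'^2}\ge\alpha .
\]
Let $e_1,e_2$ be an orthonormal basis of a plane containing these two unit vectors. For one Gaussian vector $g$ of position $i$, let $E$ be the event
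\[
\ip g{u_i(x_i^*)}\ge\tau,\qquad\ip g{u_i(q)}\ge\sigma\tau,\qquad|\ip g{e_1}|,|\ip g{e_2}|\le\tau\sqrt{\kappa+1}.
\]
By Slepian's inequality, the first two conditions are least likely when the correlation equals $\alpha$. Integrating that density over $[\tau,\tau+1]\times[\sigma\tau,\sigma\tau+1]$ gives probability at least $e^{-\kappa\tau^2/2-O(\tau)}$. The last condition fails with probability at most $4e^{-(\kappa+1)\tau^2/2}$. Thus $\Pr[E]\ge e^{-\kappa\tau^2/2-O(\tau)}$.

By \eqref{eq:spread} for $\pm e_1$ and $\pm e_2$, all but $8N_\ell/(\gamma b)^2$ tuples $Y\in W$ have $|\ip{u_i(y_i)}{e_j}|<\gamma$ for $j=1,2$. Given $E$, such a tuple enters the child only if the component of $g$ orthogonal to the plane contributes at least $(1-2\gamma\sqrt{\kappa+1})\tau$. That contribution is a centered Gaussian of variance at most $1$, independent of $E$. By \eqref{eq:gamma}, it is this large with probability at most $b^{-1-\zeta}$. The expected size of the child given $E$ is therefore at most
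\[
N_\ell\bigl(b^{-1-\zeta}+8/(\gamma b)^2\bigr)\le N_{\ell+1}/2 .
\]
By Markov's inequality, the child is kept, is visited and contains $X^*$ with probability at least $\Pr[E]/2$. Some one of the $T$ children has these properties, except with probability $\exp(-T\Pr[E]/2)\le\exp(-b^{\zeta/2})$. We follow that child, whose subtree uses fresh randomness. This case occurs at most $\lceil\log_bS\rceil\le b$ times, so it adds at most $0.01$ to the failure probability. \qed
\end{proof}

It remains to assemble the index.

\begin{proof}[of Theorem~\ref{th:main}]
Choose $\eta\le\varepsilon/16$ such that $c'=c/(1+\eta)^3$ exceeds $1$ and satisfies \eqref{eq:trade}. We first build a structure for an arbitrary set of objects, called a \emph{block}. Use the radii $R=(1+\eta)^j/(2c)$, $j\ge0$, up to the first one above $2\Delta\sqrt d$. For each $R$ make $O(\log S)$ independent copies of the following. Summarize every object at radius $c'R$ by Lemma~\ref{lem:summary}, and store the tuples by Lemma~\ref{lem:tree} with radius $R$, ratio $c'$ and $s=O(\Gamma^{-2}\log S)$. Since $m$ and $s$ are $\Lambda^{O(1)}$, we have $\Psi=\exp(O(\Gamma^{-1}\ln^2\Lambda))$.

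Each copy is queried with a sample $Q'$ of $s$ points of $Q$. Let $X$ minimize $r=d_\Gamma(Q,X)$ in the block, and consider a copy for the smallest radius $R\ge r$. By the lemmas and Hoeffding's inequality, the following all hold with probability at least $1/2$:
\begin{itemize}
\item every tuple is a $c'R$-summary, and $\simi(Q,X',R)\ge(1-2\eta)\Gamma$;
\item replacing $Q$ by $Q'$ changes the similarity to every tuple, at radii $R$ and $c'R$, by at most $\eta\Gamma$;
\item some listed tuple $Y'$ $(R,c')$-dominates $X'$ on $Q'$.
\end{itemize}
Then $\simi(Q,Y',c'R)\ge(1-4\eta)\Gamma$, so the object $Y$ summarized by $Y'$ satisfies
\[
\simi\Bigl(Q,Y,\frac{cR}{1+\eta}\Bigr)\ge\frac{1-7\eta}{1+\eta}\,\Gamma\ge(1-\varepsilon/2)\Gamma .
\]
It follows that $d_{(1-\varepsilon/2)\Gamma}(Q,Y)\le cr$. Indeed, if $r>0$, then $r\ge1$ and $R\le(1+\eta)r$. If $r=0$, then $cR=1/2$, and distances below $1$ are zero.

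Give each listed object $Y$ a score $f(Y)$, the $(1-3\varepsilon/4)\Gamma$-quantile of the distances of $O(\Gamma^{-2}\log S)$ random pairs in $Q\times Y$. By Hoeffding's inequality,
$d_{(1-\varepsilon)\Gamma}(Q,Y)\le f(Y)\le d_{(1-\varepsilon/2)\Gamma}(Q,Y)$
except with probability $S^{-5}$. The block answers with the listed object $Y$ of least score, or with any of its objects if none is listed. Except with probability $S^{-3}$,
\begin{equation}\label{eq:block}
d_{(1-\varepsilon)\Gamma}(Q,Y)\le f(Y)\le c\min_{X\text{ in the block}}d_\Gamma(Q,X).
\end{equation}

Build an independent block for every node of a balanced binary tree on the objects. This multiplies the size by $O(\log S)$, and \eqref{eq:block} holds for all blocks with probability at least $1-1/S$. During a query, maintain disjoint blocks that cover the unreported objects, starting with the root. Report the answer of least score. Then replace its block by the $O(\log S)$ sub-blocks that cover the rest of that block, and query them. The $j$-th reported object satisfies
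\begin{equation}\label{eq:stream}
d_{(1-\varepsilon)\Gamma}(Q,Y_j)\le f(Y_j)\le c\min_{X\notin\{Y_1,\dots,Y_{j-1}\}}d_\Gamma(Q,X)\le c\,r_j^* .
\end{equation}
This proves (a).

For (b), let $z_j$ be the $k$-th smallest $\Gamma$-distance among $Y_1,\dots,Y_{j-1}$, or $\infty$ if $j\le k$. Stop when $f(Y_j)>cz_j$ or when no object remains. By \eqref{eq:stream}, the exact top $k$ have then been evaluated. Suppose that we do not stop at $Y_j$. If some object with $d_\Gamma\le r_k^*$ lies outside $\{Y_1,\dots,Y_{j-1}\}$, then \eqref{eq:stream} gives $f(Y_j)\le cr_k^*$. Otherwise $z_j=r_k^*$, and the same bound holds. So $Y_j$ is one of the $t$ objects counted in (b). \qed
\end{proof}

\section{Hardness Below the Threshold}
We assume the Strong Exponential Time Hypothesis (SETH) for randomized word-RAM algorithms. By \cite[Theorem~4.1]{Rub}, it implies the following. For every $\delta_0>0$ there is $\varepsilon_0>0$ such that a $(1+\varepsilon_0)$-approximate closest pair in Hamming distance, between two sets of $N$ vectors in $\{0,1\}^{O(\log N)}$, cannot be found in time $O(N^{2-\delta_0})$.

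\begin{theorem}\label{th:lower}
Assume SETH. Fix $\delta>0$, $c>1$ and $\varepsilon\in[0,1)$, and let $\Gamma=\Gamma(S)\ge S^{-O(1)}$ be computable in time polynomial in $S$. In each of the following cases, no index built in time $\mathrm{poly}(n,d)$ answers $(c,\varepsilon)$-approximate top-$1$ queries with probability $2/3$ in time $S^{1-\delta}\mathrm{poly}(|Q|,d)$, even if $|Q|$, $d$ and $\Delta$ are polylogarithmic in $S$:
\begin{enumerate}[label=(\alph*)]
\item $c<\sqrt{29/28}$ and $\Gamma=o((\ln\ln S)^2/\ln S)$;
\item $\Gamma=o(1/\ln S)$;
\item $\varepsilon=0$ and $\Gamma\in(0,1)$ is constant.
\end{enumerate}
\end{theorem}

We will encode an inner product of $\Theta(\log S)$ bits as a number of close pairs. Using one point per bit gives (b). For (a), each point of each of the two objects stands for $\Theta(\log\log S)$ bits, namely a whole line of the following configuration.

\begin{lemma}\label{lem:lines}
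There is an increasing sequence of integers $g$, with bounded consecutive ratios, such that for each such $g$ and each $2\le D\le g$ the following can be constructed in time $2^{O(g)}$: a set $U$ of size $D\cdot64^{2g+1}$, a family of $D$-element subsets called \emph{lines}, and maps $\phi,\psi$ into $\{0,\dots,8\}^{O(g)}$, such that
\begin{enumerate}[label=(\roman*)]
\item every $u\in U$ lies on exactly $8^g$ lines, no two of which share another element;
\item $\|\phi(u)-\psi(L)\|^2$ equals $672g$ if $u$ lies on the line $L$, and is at least $720g$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
The tower of Garcia and Stichtenoth \cite{GS} consists of function fields over $\mathbb F_{64}$ with $(7-o(1))g$ rational places, whose genera $g$ tend to infinity with bounded consecutive ratios. Let $\mathcal L_h$ be the space of functions whose only pole is at the place $P_\infty$ and has order at most $h$. The evaluation codes of these spaces can be constructed in polynomial time \cite{SAK}. For large $g$, fix $6g$ evaluation places other than $P_\infty$.

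By the Riemann--Roch theorem, $|\mathcal L_{3g}|=64^{2g+1}$ and $|\mathcal L_{\lfloor3g/2\rfloor}|\ge8^g$. Choose subsets $F$ and $G$ of $\mathcal L_{\lfloor3g/2\rfloor}$ of sizes $D$ and $8^g$. Put $U=F\times\mathcal L_{3g}$, and take the lines
\[
\{(x,vx+w):x\in F\},\qquad v\in G,\ w\in\mathcal L_{3g}.
\]
Property (i) holds because the functions form a field.

Each of the $6g$ places $P$ receives a group of coordinates indexed by $\mathbb F_{64}^2$. There, $\phi(x,y)$ is $8$ times the indicator of $(x(P),y(P))$, and $\psi$ of the line $(v,w)$ is the indicator of $\{(z,v(P)z+w(P)):z\in\mathbb F_{64}\}$. The group contributes $112$ to the squared distance if $y-vx-w$ vanishes at $P$, and $128$ otherwise. A nonzero function in $\mathcal L_{3g}$ has at most $3g$ zeros, which gives (ii). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
Suppose that such an index exists, with $\delta<1$. Our objects will have $\mathrm{polylog}(S)/\Gamma$ points, so it is built in time $O(S^{C})$ for a constant $C\ge1$ that does not depend on $\varepsilon_0$. Take the $\varepsilon_0$ given by $\delta_0=\delta/(3C)$, and let $\mathcal A,\mathcal B$ be an instance of closest pair. Distance $0$ is detected by sorting, and we try each of the $O(\log N)$ possible distances $r\ge1$. Call a pair \emph{near} if its distance is at most $r$, and \emph{far} if it exceeds $(1+\varepsilon_0)r$. It suffices to find a pair that is not far whenever a near pair exists.

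We will turn each $a\in\mathcal A$ into an object $X_a$ and each $b\in\mathcal B$ into a query $Q_b$. We split $\mathcal A$ into groups of $S=\lceil N^{1/(2C)}\rceil$ vectors, index each group, ask every query in every group, and compute the Hamming distance of each answer. With $O(\log N)$ repetitions this takes time
\[
(N/S)(S^{C}+NS^{1-\delta})\,\mathrm{polylog}\,N=O(N^{2-\delta_0}),
\]
which will contradict SETH.

\smallskip\emph{From distances to inner products.} We use the parity tests of \cite{KOR}. Let $z_0$ be a uniform bit, and let $z$ have independent bits of mean $(1-e^{-1/r})/2$. The test $a\mapsto\ip za+z_0\bmod2$ accepts each vector with probability $1/2$. It accepts both of two vectors at distance $h$ with probability $(1+e^{-h/r})/4$. Put $\mu=(1-\varepsilon)/13$. For a large constant $j$, the conjunction of $j$ independent tests accepts a near pair with probability at least $\theta=((1+e^{-1})/4)^j$, and a far pair with probability at most $\mu\theta$.

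Take an independent conjunction for each element of a set $\Omega$ of size $\Theta(\log S)$, with a sufficiently large constant. Let $\bar a,\bar b\in\{0,1\}^\Omega$ record the outcomes. The bits of each single vector are independent with mean $2^{-j}$. By Hoeffding's inequality, with probability $0.99$ all pairs satisfy
\begin{equation}\label{eq:gap}
\ip{\bar a}{\bar b}\ge(1-\mu)\theta|\Omega|\ \text{ if near},\qquad
\ip{\bar a}{\bar b}\le2\mu\theta|\Omega|\ \text{ if far}.
\end{equation}
Put $K=\lceil(30/(\mu\theta))^2\rceil$ and $I=\lceil\theta K^2|\Omega|/2\rceil$.

\smallskip\emph{Case (a).} Apply Lemma~\ref{lem:lines} with $D=\lfloor g/j\rfloor$ and the largest $g$ for which $|U|^2\le\ln S$. Then $D=\Theta(\log\log S)$. Take $\Omega=\{1,\dots,B\}\times U\times U$, with $B$ chosen to give the required size. Define \emph{rows} and \emph{columns} in $\Omega$, and their points, by
\begin{align*}
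\text{row }\ \{\beta\}\times L\times\{u'\}&\ \mapsto\ (\psi(L),\ \phi(u'),\ 100g\beta),\\
\text{column }\ \{\beta\}\times\{u\}\times L'&\ \mapsto\ (\phi(u),\ \psi(L'),\ 100g\beta).
\end{align*}
A row and a column meet exactly when they have the same $\beta$, $u\in L$ and $u'\in L'$. They then share one element, and their points are at distance $R=\sqrt{1344g}$. Otherwise the distance is at least $\sqrt{1392g}=R\sqrt{29/28}>cR$.

For $a\in\mathcal A$, select each row on which $\bar a$ is identically $1$, independently, with probability $K2^{j(D-1)}/8^g\le K/4^g\le1$. Let $v_a(\omega)$ count the selected rows through $\omega$. If $\bar a_\omega=0$, then $v_a(\omega)=0$. Conditioned only on $\bar a_\omega=1$, the count is binomial with $8^g$ trials and mean $K$, by property (i). Hence $\mathbb E\|v_a/K-\bar a\|^2\le|\Omega|/K$, and with probability at least $0.99$,
\begin{equation}\label{eq:cover}
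\|v_a/K-\bar a\|\le10\sqrt{|\Omega|/K}.
\end{equation}
If \eqref{eq:cover} holds, put the points of the selected rows into $X_a$; otherwise put none. Define $v_b$ and $Q_b$ in the same way with columns. By Cauchy--Schwarz, \eqref{eq:cover} implies $\|v_a\|_1\le2K|\Omega|$, so every object has at most $M=\lceil2K|\Omega|/D\rceil$ points.

If both $a$ and $b$ satisfy \eqref{eq:cover}, then exactly $\ip{v_a}{v_b}$ pairs of $Q_b\times X_a$ are within distance $R$, and all the others are beyond $cR$. Moreover,
\[
\bigl|\ip{v_a}{v_b}/K^2-\ip{\bar a}{\bar b}\bigr|\le30|\Omega|/\sqrt K\le\mu\theta|\Omega| .
\]
Fix one near pair. By \eqref{eq:gap}, with probability at least $0.97$:
\begin{quote}
$(*)$ the fixed near pair has at least $I$ pairs of points within $R$, and every far pair has at most $6\mu I<(1-\varepsilon)I/2$ pairs of points within $cR$.
\end{quote}

Now
\[
I/M^2=\Theta(D^2/|\Omega|)=\Theta\bigl((\ln\ln S)^2/\ln S\bigr),
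\]
which exceeds $\Gamma$ for large $S$. So $M'=\lfloor I/(\Gamma M)\rfloor\ge M$. Pad every query to $M$ points and every database object to $M'$ points. Use one dummy location for queries and another for database objects, each farther than $cR$ from all other locations. Since $I/2\le\Gamma MM'\le I$, property $(*)$ gives $d_\Gamma\le R$ for the fixed near pair and $d_{(1-\varepsilon)\Gamma}>cR$ for every far pair. A correct answer to the query of the near pair, in the group of that pair, is therefore not far.

\smallskip\emph{Case (b).} Let $\Omega$ be an initial segment of the positive integers. Put $K$ copies of the point $\omega$ into $X_a$ whenever $\bar a_\omega=1$, and likewise for $Q_b$. Then $(*)$ holds with $R=0$, and we may take $M=K|\Omega|$. Since $I/M^2=\Theta(1/\ln S)$, the same padding applies.

\smallskip\emph{Case (c).} Start from the unpadded objects of case (b). Choose an integer $h=\Theta(M)$ with $\Gamma(h+1+M)\le(1+\Gamma)h/2$. Add $h$ copies of $-1$ and one copy of $-2$ to each query, and pad it to $h+1+M$ points. Write
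\[
\lceil\Gamma(h+1+M)h^2\rceil-I=yh+y',\qquad0\le y'<h .
\]
For large $S$ we have $0\le y\le(1+\Gamma)h^2/2$. So we can add $y$ copies of $-1$ and $y'$ copies of $-2$ to each database object and pad it to $h^2$ points. Now $\simi(Q_b,X_a,0)\ge\Gamma$ exactly when the original objects had at least $I$ coinciding pairs. By $(*)$, the fixed near pair has $d_\Gamma=0$ and every far pair has $d_\Gamma>0$, so again a correct answer is not far. \qed
\end{proof}

\section{Conclusion}
With a small slack in the quantile, searching $S$ objects under the $\Gamma$-distance has the same hashing exponents as searching $S$ points, as long as $\Gamma=\omega((\log\log S)^2/\log S)$. Under SETH, the slack cannot be removed and this condition cannot be weakened. For $c\ge\sqrt{29/28}$ we locate the threshold only between $1/\log S$ and $(\log\log S)^2/\log S$. Our results are asymptotic: the constants are large, and the index has not been evaluated experimentally.

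\end{document}
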